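\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]

\title{A Short Proof of Generalization for\\
Augmented Lagrangian Constrained Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boero, Hounie and Ribeiro bounded the suboptimality and infeasibility of non-convex constrained empirical risk minimization using augmented Lagrangian duality. Their proof rests on Berge's maximum theorem and on Rockafellar's stability theory for perturbation functions. We give a self-contained proof that needs neither. We divide the excess of the augmented Lagrangian over the optimal value by the squared distance to the optimal point. In polar coordinates this quotient is continuous, and it is non-decreasing in the penalty, so one intersection of nested compact sets produces an optimal dual solution. The generalization theorem then follows by substitution into one inequality, with the same constants and a smaller failure probability.
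\end{abstract}

\section{Introduction}
\label{sec:intro}

Requirements such as fairness or safety can be imposed on a learned model by constraining statistical risks. A generalization theory for these problems must control two errors. The empirical solution may violate the true constraints, and errors in the constraints may move the optimal value. The first error is handled by uniform convergence. The second is a question of sensitivity, which ordinary Lagrange multipliers do not settle when the problem is non-convex.

The PAC-Constrained (PACC) framework of~\cite{chamon2020,chamon2023} gave bounds on both errors, up to an approximation term that does not vanish with the sample size. Boero, Hounie and Ribeiro~\cite[Theorem~2.3]{alcole} removed this term by using the augmented Lagrangian. More recently, Rahimi, Pougkakiotis and Kalogerias~\cite{rahimi} obtained guarantees in a different setting, that of the ordinary Lagrangian over dense kernel classes.

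Most of the work behind the theorem of~\cite{alcole} lies in showing that the augmented dual problem has no gap and has a solution. That paper does so through the perturbation function, a growth condition and two notions of stability. It invokes Berge's maximum theorem and four results of Rockafellar~\cite[Corollary~3.2, Theorems~4--6]{rocka}. The other established route to a dual solution has two stages~\cite{sun,dolgo-loc,dolgo-cone}. One first proves that the optimal point is a local minimizer of the augmented Lagrangian for large penalties. One then proves a localization principle, which passes from local to global minimality by following minimizing sequences as the penalty grows.

In this work, we prove the theorem of~\cite{alcole}, including the duality results it depends on, from Taylor's formula and Cantor's intersection theorem. The simplification is to treat the local and global stages as one. Write $\theta=\theta^\star+tz$ with $\|z\|=1$, subtract the optimal value from the augmented Lagrangian, and divide by $t^2$. At each point $(t,z)$ the quotient is positive for large penalties. For $t>0$ this expresses uniqueness of the optimum, and for $t=0$ it expresses the second-order condition. Compactness then gives one penalty that works everywhere. No perturbation function, local minimality theorem or minimizing sequence is needed.

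The other ingredients are known. The variational formula~\eqref{eq:min} is Rockafellar's~\cite{rocka}, strong duality is the classical quadratic penalty argument, and the expansion~\eqref{eq:taylor} is standard (see, e.g.,~\cite{dolgo-cone}). On the sphere $t=0$, our compactness step is the usual proof of the Finsler--Debreu lemma~\cite{debreu}; see also Hestenes' treatment of augmentability~\cite{hestenes}. The final step, testing the solution of each problem in a relaxation of the other, is taken from~\cite{alcole}.

\section{Constrained learning and its augmented dual}

\subsection{The Statistical Problem}

Let $f_\theta$ be a model with parameter $\theta\in\Theta\subseteq\mathbb{R}^p$. Given losses $\bar\ell_i$ and distributions $\mathcal D_i$, define the risks
\[
\ell_i(\theta):=\mathbb{E}_{(x,y)\sim\mathcal D_i}\big[\bar\ell_i(f_\theta(x),y)\big],
\qquad i=0,\dots,m,
\]
and collect the constraints in $\ell=(\ell_1,\dots,\ell_m)$. The learning problem is
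\begin{equation}
\tag{P}\label{eq:P}
P^\star=\inf\{\ell_0(\theta):\ \theta\in\Theta,\ \ell(\theta)\le 0\}.
\end{equation}
Vector inequalities and the positive part $x_+=\max(x,0)$ are componentwise, and $\|\cdot\|$ is the Euclidean norm.

\subsection{Augmented Duality}

For $(\lambda,\alpha)\in T=\mathbb{R}^m\times(0,\infty)$, the augmented Lagrangian is
\begin{equation}
\label{eq:L}
L(\theta,\lambda,\alpha)=\ell_0(\theta)
+\alpha\Big\|\Big(\ell(\theta)+\frac{\lambda}{2\alpha}\Big)_+\Big\|^2
-\frac{\|\lambda\|^2}{4\alpha}.
\end{equation}
This is the function $\ell_0+\alpha\sum_{i=1}^m\Psi(\ell_i,\lambda_i/\alpha)$ of~\cite{alcole}, where $\Psi(x,y)=[(2x+y)_+^2-y^2]/4$. The dual problem is
\begin{equation}
\tag{D}\label{eq:D}
D^\star=\sup_{(\lambda,\alpha)\in T}g(\lambda,\alpha),
\qquad
g(\lambda,\alpha):=\inf_{\theta\in\Theta}L(\theta,\lambda,\alpha).
\end{equation}
We number the assumptions and theorems as in~\cite{alcole}.

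\begin{assumption}[Bounded Objective]
\label{ass:bounded}
We have $b:=\inf_\Theta\ell_0>-\infty$.
\end{assumption}

\begin{assumption}[Closed Domain]
\label{ass:closed}
$\Theta$ is a closed subset of $\mathbb{R}^p$.
\end{assumption}

\begin{assumption}[Continuity]
\label{ass:cont}
The risks $\ell_0,\dots,\ell_m:\Theta\to\mathbb{R}$ are continuous.
\end{assumption}

\begin{assumption}[Compact Level Set]
\label{ass:compact}
For some real numbers $u>0$ and $\bar p>P^\star$, the following set is compact:
\[
K:=\{\theta\in\Theta:\ \ell_0(\theta)\le\bar p,\ \ \ell_i(\theta)\le u \text{ for } i=1,\dots,m\}.
\]
\end{assumption}

In~\cite{alcole}, Assumption~\ref{ass:cont} is phrased as continuity of the model together with continuity and boundedness of the losses. That version implies ours by bounded convergence. The four assumptions make $P^\star$ finite. They also give \eqref{eq:P} a solution, namely any minimizer of $\ell_0$ on the nonempty compact set $K\cap\{\ell\le0\}$.

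\begin{theorem}[Strong Duality]
\label{thm:strong}
Assumptions~\ref{ass:bounded}--\ref{ass:compact} imply $D^\star=P^\star$.
\end{theorem}

\begin{proof}
Given in Appendix~\ref{sec:strong}.
\end{proof}

Three further conditions ensure that the supremum in \eqref{eq:D} is attained.

\begin{assumption}[Regular Optimal Point]
\label{ass:licq}
At the unique solution $\theta^\star$ of \eqref{eq:P}, the gradients of the active constraints are linearly independent.
\end{assumption}

\begin{assumption}[Smoothness]
\label{ass:c2}
The risks are of class $\mathcal C^2$ in a neighborhood of $\theta^\star$ in $\mathbb{R}^p$.
\end{assumption}

\begin{assumption}[Second-Order Sufficiency]
\label{ass:sosc}
There is $\bar\lambda\ge0$ satisfying the KKT conditions
\[
\nabla(\ell_0+\bar\lambda^\top\ell)(\theta^\star)=0,
\qquad
\bar\lambda_i\,\ell_i(\theta^\star)=0\quad(i=1,\dots,m),
\]
and $H:=\nabla^2(\ell_0+\bar\lambda^\top\ell)(\theta^\star)$ satisfies $z^\top Hz>0$ for every nonzero $z$ in
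\[
C:=\{z:\ a_i^\top z=0\text{ for }i\in I_0,\ \ a_i^\top z\le0\text{ for }i\in I_1\}.
\]
Here $a_i:=\nabla\ell_i(\theta^\star)$, and $I_0$ and $I_1$ index the active constraints with $\bar\lambda_i>0$ and with $\bar\lambda_i=0$, respectively.
\end{assumption}

Assumption~2.5 of~\cite{alcole} speaks of ``the optimal point'', and we have written out the uniqueness that this implies. Section~\ref{sec:several} shows that the next theorem is false without this reading, and that the generalization bound does not depend on it. Linear independence is the usual justification for the multiplier $\bar\lambda$, whose existence is also part of Assumption~2.7 in~\cite{alcole}. The proofs of the theorems use only the multiplier.

\begin{theorem}[Optimal Dual Solutions]
\label{thm:attain}
Under Assumptions~\ref{ass:bounded}--\ref{ass:sosc}, $g(\bar\lambda,\bar\alpha)=D^\star=P^\star$ for some $\bar\alpha>0$.
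\end{theorem}

\begin{proof}
Given in Appendix~\ref{sec:attain}.
\end{proof}

\subsection{Learning from Samples}

Let $\hat\ell_i(\theta)$ be the average of $\bar\ell_i(f_\theta(x),y)$ over $N_i$ i.i.d.\ samples from $\mathcal D_i$. Replacing each $\ell_i$ by $\hat\ell_i$ defines $\hat L$, $\hat g$ and the problems
\begin{align}
\hat P^\star&=\inf\{\hat\ell_0(\theta):\ \theta\in\Theta,\ \hat\ell(\theta)\le0\},
\tag{$\hat{\mathrm P}$}\label{eq:Phat}\\
\hat D^\star&=\sup_{(\lambda,\alpha)\in T}\hat g(\lambda,\alpha).
\tag{$\hat{\mathrm D}$}\label{eq:Dhat}
\end{align}
Problem \eqref{eq:Phat} is the instance of \eqref{eq:P} given by the empirical distributions, so Theorems~\ref{thm:strong} and~\ref{thm:attain} apply to it under the corresponding assumptions. We use those assumptions only to obtain $\hat D^\star=\hat P^\star$ and the existence of solutions. This is also what \cite[Section~2.3]{alcole} requires of the empirical problem.

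\begin{assumption}[Uniform Convergence]
\label{ass:unif}
For each $i=0,\dots,m$ there is a number $\zeta_i=\zeta_i(N_i,\delta)\ge0$ such that $\sup_\Theta|\ell_i-\hat\ell_i|\le\zeta_i$ with probability at least $1-\delta$.
\end{assumption}

We can now state the main theorem.

\begin{theorem}[PAC-Constrained Dual Learning]
\label{thm:main}
Let \eqref{eq:P} and \eqref{eq:Phat} satisfy Assumptions~\ref{ass:bounded}--\ref{ass:compact}, and let Assumption~\ref{ass:unif} hold.
\begin{enumerate}
\item[(a)] If both problems also satisfy Assumptions~\ref{ass:licq}--\ref{ass:sosc}, then \eqref{eq:D} and \eqref{eq:Dhat} have solutions.
\item[(b)] Let $(\lambda^\star,\alpha^\star)$, $(\hat\lambda^\star,\hat\alpha^\star)$ and $\hat\theta^\star$ be any solutions of \eqref{eq:D}, \eqref{eq:Dhat} and \eqref{eq:Phat}. Then $\hat\theta^\star$ minimizes $\hat L(\cdot,\hat\lambda^\star,\hat\alpha^\star)$ over $\Theta$. Moreover, with probability at least $1-(m+1)\delta$,
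\begin{align}
|P^\star-\ell_0(\hat\theta^\star)|&\le(2+\Delta_\lambda)\bar\zeta+\Delta_\alpha m\bar\zeta^2,
\label{eq:obj}\\
\ell_i(\hat\theta^\star)&\le\zeta_i,\qquad i=1,\dots,m,
\label{eq:feas}
\end{align}
where $\bar\zeta=\max_{0\le i\le m}\zeta_i$, $\Delta_\lambda=\max(\|\lambda^\star\|_1,\|\hat\lambda^\star\|_1)$ and $\Delta_\alpha=\max(\alpha^\star,\hat\alpha^\star)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given in Appendix~\ref{sec:gener}.
\end{proof}

This contains \cite[Theorem~2.3]{alcole}, which asserts the same inequalities with probability $1-(2m+1)\delta$. As in that statement, $\Delta_\lambda$ and $\Delta_\alpha$ depend on both the distributions and the sample.

\section{Several optimal points}
\label{sec:several}

If \eqref{eq:P} has several solutions, the pair $(\lambda^\star,\alpha^\star)$ that defines the constants in~\eqref{eq:obj} may not exist. The following example, adapted from Dolgopolik~\cite{dolgo-dual}, shows this. It plays no part in the proofs. Take
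\[
\Theta=\{\theta\in\mathbb{R}:\tfrac12\le|\theta|\le2\},\qquad
\ell_0(\theta)=-\theta^2,\qquad
\ell(\theta)=(\theta-1,\,-\theta-1).
\]
The solutions are $\theta=\pm1$, with multipliers $(2,0)$ and $(0,2)$. At each of them one constraint is active and $C=\{0\}$, so Assumptions~\ref{ass:bounded}--\ref{ass:sosc} hold apart from uniqueness. A dual solution would satisfy $g(\lambda,\alpha)=-1$ by Theorem~\ref{thm:strong}. For small $s>0$, use formula~\eqref{eq:min} below with $\theta=1+s$, $v=(s,0)$, and then with $\theta=-1$, $v=(-s,0)$. This gives
\[
0\le(\lambda_1-2)s+(\alpha-1)s^2,
\qquad
0\le-\lambda_1s+\alpha s^2 .
\]
Dividing by $s$ and letting $s\downarrow0$ yields $2\le\lambda_1\le0$, which is impossible.

Uniqueness therefore cannot simply be dropped from Theorem~\ref{thm:attain}. Theorem~\ref{thm:main}(b) does not assume it, and holds whenever its constants are defined.

\section{Conclusions}

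We have proved the generalization theorem of~\cite{alcole} without perturbation functions or stability theory. Strong duality comes from nested sublevel sets of the augmented Lagrangian. Dual attainment comes from the same argument after division by the squared distance to the optimum. The statistical bounds then hold on a single uniform convergence event, and the second-order assumptions serve only to ensure that their constants exist.

\appendix

\section{Proofs of the Duality Theorems}

We use Cantor's intersection theorem in the following form. If sets indexed by $\alpha>0$ shrink as $\alpha$ grows, are compact for large $\alpha$, and have no common point, then one of them is empty.

\subsection{Properties of the augmented Lagrangian}

Since $\lambda^\top v+\alpha\|v\|^2=\alpha\|v+\lambda/(2\alpha)\|^2-\|\lambda\|^2/(4\alpha)$, definition~\eqref{eq:L} can be written as
\begin{equation}
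\label{eq:min}
L(\theta,\lambda,\alpha)=\ell_0(\theta)+\min_{v\ge\ell(\theta)}\big(\lambda^\top v+\alpha\|v\|^2\big).
\end{equation}
Thus $L$ is non-decreasing in $\alpha$. Choosing $v=0$ at feasible points gives weak duality, $D^\star\le P^\star$.

\begin{proposition}[Sublevel Sets]
\label{prop:level}
Let Assumptions~\ref{ass:bounded}--\ref{ass:compact} hold, and fix $\lambda\ge0$ and $c\le P^\star$. The sets $S_\alpha=\{\theta\in\Theta:L(\theta,\lambda,\alpha)\le c\}$ are compact for large $\alpha$. A point $\theta$ that lies in all of them is feasible and has $\ell_0(\theta)\le c$.
\end{proposition}

\begin{proof}
By~\eqref{eq:L} and $\lambda\ge0$, every $\theta\in S_\alpha$ satisfies
\[
\ell_0(\theta)+\alpha\|\ell(\theta)_+\|^2\le c+\frac{\|\lambda\|^2}{4\alpha}.
\]
Letting $\alpha\to\infty$ gives the second claim. For large $\alpha$ the right side is at most $\bar p$, so $\ell_0(\theta)\le\bar p$ and $\|\ell(\theta)_+\|^2\le(\bar p-b)/\alpha\le u^2$. The closed set $S_\alpha$ then lies in $K$.
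\end{proof}

\subsection{Strong duality}
\label{sec:strong}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Take $\lambda=0$ and any $c<P^\star$ in Proposition~\ref{prop:level}. The nested sets $S_\alpha$ have no common point, so one of them is empty. For that $\alpha$ we have $c\le g(0,\alpha)\le D^\star\le P^\star$. Now let $c\uparrow P^\star$.
\end{proof}

\subsection{Optimal dual solutions}
\label{sec:attain}

\begin{proof}[Proof of Theorem~\ref{thm:attain}]
Translate so that $\theta^\star=0$, and fix $\alpha>0$. Near $0$, the quantity $\ell_i+\bar\lambda_i/(2\alpha)$ is positive for $i\in I_0$ and negative for inactive $i$. So near $0$, definition~\eqref{eq:L} reads
\[
L(\cdot,\bar\lambda,\alpha)=\ell_0+\bar\lambda^\top\ell
+\alpha\Big[\sum_{i\in I_0}\ell_i^2+\sum_{i\in I_1}(\ell_i)_+^2\Big].
\]
At $0$, the function $\ell_0+\bar\lambda^\top\ell$ has value $P^\star$, gradient zero and Hessian $H$. Each active constraint satisfies $\ell_i(\theta)=a_i^\top\theta+O(\|\theta\|^2)$. Taylor's formula therefore gives
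\begin{equation}
\label{eq:taylor}
L(\theta,\bar\lambda,\alpha)=P^\star+q_\alpha(\theta)+o(\|\theta\|^2),
\end{equation}
where
\begin{equation}
\label{eq:q}
q_\alpha(z):=\tfrac12z^\top Hz
+\alpha\Big[\sum_{i\in I_0}(a_i^\top z)^2+\sum_{i\in I_1}(a_i^\top z)_+^2\Big].
\end{equation}

On the closed set $M=\{(t,z):t\ge0,\ \|z\|=1,\ tz\in\Theta\}$, define
\[
Q_\alpha(t,z):=
\begin{cases}
\big(L(tz,\bar\lambda,\alpha)-P^\star\big)/t^2, & t>0,\\[2pt]
q_\alpha(z), & t=0.
\end{cases}
\]
Since $q_\alpha(tz)=t^2q_\alpha(z)$, expansion~\eqref{eq:taylor} says that $Q_\alpha(t,z)-q_\alpha(z)\to0$ as $t\downarrow0$, uniformly in $z$. Hence each $Q_\alpha$ is continuous on $M$; no uniformity in $\alpha$ is needed. Also, $Q_\alpha$ is non-decreasing in $\alpha$, by~\eqref{eq:min} and~\eqref{eq:q}. The sets
\[
B_\alpha=\{(t,z)\in M:\ Q_\alpha(t,z)\le0\}
\]
are thus closed and nested. They are bounded for large $\alpha$, by Proposition~\ref{prop:level} with $\lambda=\bar\lambda$ and $c=P^\star$. Suppose that $(t,z)$ lies in all of them.
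\begin{itemize}
\item If $t>0$, the same proposition shows that $tz\ne0$ solves \eqref{eq:P}. This contradicts uniqueness.
\item If $t=0$, then $q_\alpha(z)\le0$ for every $\alpha$. So the bracket in~\eqref{eq:q} vanishes, which means $z\in C$, and $z^\top Hz\le0$. This contradicts Assumption~\ref{ass:sosc}.
\end{itemize}
Hence some $B_{\bar\alpha}$ is empty, and $L(\theta,\bar\lambda,\bar\alpha)>P^\star$ for all $\theta\in\Theta\setminus\{0\}$. Since $L(0,\bar\lambda,\bar\alpha)=P^\star$, we get $g(\bar\lambda,\bar\alpha)=P^\star$. This equals $D^\star$ by weak duality.
\end{proof}

\section{Proof of the PACC Bound}
\label{sec:gener}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) is Theorem~\ref{thm:attain} applied to each problem. For part (b), Theorem~\ref{thm:strong} gives $g(\lambda^\star,\alpha^\star)=P^\star$. By~\eqref{eq:min}, for all $\theta\in\Theta$ and $v\ge\ell(\theta)$,
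\begin{equation}
\label{eq:key}
P^\star\le L(\theta,\lambda^\star,\alpha^\star)
\le\ell_0(\theta)+v^\top\lambda^\star+\alpha^\star\|v\|^2 .
\end{equation}
The same holds for the empirical problem. There, the choice $\theta=\hat\theta^\star$, $v=0$ gives
\[
\hat L(\hat\theta^\star,\hat\lambda^\star,\hat\alpha^\star)=\hat P^\star=\hat g(\hat\lambda^\star,\hat\alpha^\star),
\]
so $\hat\theta^\star$ minimizes $\hat L(\cdot,\hat\lambda^\star,\hat\alpha^\star)$.

By a union bound, the $m+1$ estimates of Assumption~\ref{ass:unif} hold together with probability at least $1-(m+1)\delta$. We work on this event and write $\zeta=(\zeta_1,\dots,\zeta_m)$.

\medskip\noindent\textbf{Near Feasibility.}
We have $\ell(\hat\theta^\star)\le\hat\ell(\hat\theta^\star)+\zeta\le\zeta$, which is~\eqref{eq:feas}. In the same way, any solution $\theta^\star$ of \eqref{eq:P} satisfies $\hat\ell(\theta^\star)\le\zeta$.

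\medskip\noindent\textbf{Near Optimality.}
We may therefore take $v=\zeta$ in~\eqref{eq:key} at $\hat\theta^\star$, and in its empirical version at $\theta^\star$:
\begin{align*}
P^\star&\le\ell_0(\hat\theta^\star)+\zeta^\top\lambda^\star+\alpha^\star\|\zeta\|^2,\\
\hat P^\star&\le\hat\ell_0(\theta^\star)+\zeta^\top\hat\lambda^\star+\hat\alpha^\star\|\zeta\|^2 .
\end{align*}
In the second line, $\hat P^\star=\hat\ell_0(\hat\theta^\star)\ge\ell_0(\hat\theta^\star)-\zeta_0$ and $\hat\ell_0(\theta^\star)\le P^\star+\zeta_0$. Consequently,
\[
-\zeta^\top\lambda^\star-\alpha^\star\|\zeta\|^2
\;\le\;\ell_0(\hat\theta^\star)-P^\star\;\le\;
2\zeta_0+\zeta^\top\hat\lambda^\star+\hat\alpha^\star\|\zeta\|^2 .
\]
Inequality~\eqref{eq:obj} follows, since $\zeta_0\le\bar\zeta$, $\|\zeta\|^2\le m\bar\zeta^2$, and $\zeta^\top\lambda\le\bar\zeta\|\lambda\|_1$ for every $\lambda$.
\end{proof}

\begin{thebibliography}{99}

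\bibitem{alcole}
I.~Boero, I.~Hounie and A.~Ribeiro,
``AL-CoLe: Augmented Lagrangian for constrained learning,''
arXiv:2510.20995, 2025.

\bibitem{chamon2020}
L.~F.~O. Chamon and A.~Ribeiro,
``Probably approximately correct constrained learning,''
in \emph{Advances in Neural Information Processing Systems}, 2020.

\bibitem{chamon2023}
L.~F.~O. Chamon, S.~Paternain, M.~Calvo-Fullana and A.~Ribeiro,
``Constrained learning with non-convex losses,''
\emph{IEEE Transactions on Information Theory}, vol.~69, 2023; arXiv:2103.05134.

\bibitem{rahimi}
H.~Rahimi, S.~Pougkakiotis and D.~Kalogerias,
``Constrained learning with universally learnable concept classes,''
arXiv:2608.08414, 2026.

\bibitem{rocka}
R.~T. Rockafellar,
``Augmented Lagrange multiplier functions and duality in nonconvex programming,''
\emph{SIAM Journal on Control}, vol.~12, no.~2, pp.~268--285, 1974.

\bibitem{sun}
X.~L. Sun, D.~Li and K.~I.~M. McKinnon,
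``On saddle points of augmented Lagrangians for constrained nonconvex optimization,''
\emph{SIAM Journal on Optimization}, vol.~15, 2005.

\bibitem{dolgo-loc}
M.~V. Dolgopolik,
``Existence of augmented Lagrange multipliers: reduction to exact penalty functions and localization principle,''
arXiv:1802.03046.

\bibitem{dolgo-cone}
M.~V. Dolgopolik,
``Augmented Lagrangian functions for cone constrained optimization: the existence of global saddle points and exact penalty property,''
arXiv:1707.05747.

\bibitem{debreu}
G.~Debreu,
``Definite and semidefinite quadratic forms,''
\emph{Econometrica}, vol.~20, pp.~295--300, 1952.

\bibitem{hestenes}
M.~R. Hestenes,
\emph{Optimization Theory: The Finite Dimensional Case}, Wiley, 1975.

\bibitem{dolgo-dual}
M.~V. Dolgopolik,
``Convergence analysis of primal-dual augmented Lagrangian methods and duality theory,''
arXiv:2409.13974, 2024.

\end{thebibliography}

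\end{document}
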